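# Reaching goals by a deadline when trading is costly: a transition at square-root price impact

Claude

*Autonomous unpublished manuscript*

#### Abstract

Browne found the maximal probability of reaching a wealth goal by a deadline in a frictionless market of $n$ stocks. We extend his theorem to markets in which trading at speed $v$ costs $\varepsilon\sum_i\lambda_i|v_i|^p$ per unit time, for any $p\ge1$ and small $\varepsilon$. The market coefficients are deterministic and continuously differentiable, the market price of risk does not vanish, and ruin counts as failure. The loss of probability has three regimes. For $p<3/2$ it is asymptotic to a constant times $\varepsilon^{2/(p+2)}$. For $p=3/2$, which is square-root price impact, it is asymptotic to a constant times $\varepsilon^{4/7}\log(1/\varepsilon)$. Both constants are identified through an ergodic control problem. For $p>3/2$ the rate known from smooth utility maximization fails, and the loss has exact order $\varepsilon^{2/(3p-1)}$; here we do not identify a constant. An explicit policy attains the correct order in every regime.

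*Keywords:* Stochastic control; goal problems; transaction costs; price impact; digital options

2020 Mathematics Subject Classification: Primary 91G10; Secondary 93E20; 60H30

## 1. Introduction

An investor who must hold a given sum on a given date may reasonably maximize the probability of doing so. Kulldorff [13] and Heath [10] solved this problem for one risky asset. Browne [3, Theorem 3.1] solved it for $n$ stocks with time-dependent coefficients, and showed that the optimal policy replicates a digital option on the growth-optimal portfolio. Föllmer and Leukert [8] and Spivak and Cvitanić [21] went on to treat random goals and more general markets. Recent work allows random deadlines [5] and rewards for early arrival [14].

The hedge of a digital option is hard to carry out. If the outcome is still open near the deadline, both the position and its rate of change become arbitrarily large. It is therefore natural to ask how much of Browne's probability survives when trading has a price. Dai *et al.* [6] studied portfolio bounds. For one stock with proportional costs, Qian and Yang [19] characterized the value as a discontinuous viscosity solution and computed policies numerically. They did not give an expansion for small costs.

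For smooth concave objectives such expansions are well developed. Proportional costs produce a loss of order $\varepsilon^{2/3}$ [11, 18, 20, 22], quadratic costs a loss of order $\varepsilon^{1/2}$ [15], and power costs a loss of order $\varepsilon^{2/(p+2)}$ [1, 9]. Related results for tracking problems are in [4, 16]. The expansion closest to the goal problem is that of Bouchard, Moreau and Soner [2], for hedging under an expected loss constraint with proportional costs. It is conditional on an a priori bound for the rate, which they verify for exponential and power criteria. None of these papers handles an all-or-nothing payoff. That a discontinuity can change a rate was seen by Possamaï, Soner and Touzi [17]. They found that the first-order term is infinite for the super-replication of a digital option in a different model of illiquidity, and obtained bounds involving the exponent $2/5$.

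In this paper we determine the order of the loss in Browne's $n$-stock problem for every power $p\ge1$, and its leading constant for $p\le 3/2$. No a priori rate is assumed. The usual exponent turns out to be correct only below $p=3/2$. To our knowledge this transition, and the rates at and beyond it, are new.

The use of an ergodic problem and its corrector comes from the homogenization method of [18, 20], and from [1, 4]. The main additional work is at the deadline. We need a lower bound on the loss that stays valid as the time to go shrinks with $\varepsilon$, and a policy that settles the bet before trading becomes too expensive.

The paper is arranged as follows. Section 2 gives the model and Section 3 the main theorem. Section 4 interprets the three regimes in terms of digital options, and Section 5 describes the policy. The proof is in Section 6, apart from two lemmas on the ergodic problem, which are proved in the Appendix.

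## 2. The model

There is a bond with interest rate $r(t)$, and there are $n$ stocks with prices
$$dS_i(t)=S_i(t)[\mu_i(t)\,dt+\sigma_i(t)\,dW_t].$$
Here $W$ is an $n$-dimensional Brownian motion and $\sigma_i$ is the $i$th row of a matrix $\sigma$. We assume throughout that $r,\mu,\sigma$ are deterministic and continuously differentiable on $[0,T]$, that $\sigma(t)$ is invertible, and that $\theta(t):=\sigma(t)^{-1}(\mu(t)-r(t)\mathbf 1)\neq0$ on $[0,T]$. Put
$$\Sigma=\sigma\sigma^\top,\qquad \pi=(\sigma^\top)^{-1}\theta,\qquad a(t)=\int_t^T|\theta(s)|^2ds,\qquad a_0=a(0).$$

If the goal is $b$, we measure money at time $t$ in units of $b\exp\{-\int_t^Tr(s)\,ds\}$. The goal is then $1$, the bond earns nothing, and the initial wealth is a fixed $x\in(0,1)$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Browne's theorem says that without costs the maximal probability and the optimal amounts in the stocks are
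$$V(t,x)=\Phi\big(\Phi^{-1}(x)+\sqrt{a(t)}\big),\qquad f^*(t,x)=\pi(t)\frac{\phi(\Phi^{-1}(x))}{\sqrt{a(t)}}.\tag{2.1}$$

Now fix $p\ge1$ and positive continuous functions $\lambda_i$ on $[0,T]$, and let $G_t(v)=\sum_i\lambda_i(t)|v_i|^p$. A policy is a progressively measurable vector $v$ of purchase rates with $\int_0^T|v|^pdt<\infty$ almost surely. The holdings $f$ and the wealth $X$ satisfy
$$df_i=f_i\sigma_i(dW+\theta\,dt)+v_i\,dt,\qquad dX=f^\top\sigma(dW+\theta\,dt)-\varepsilon G_t(v)\,dt.\tag{2.2}$$
Thus $p=1$ gives proportional costs. For $p>1$, the price concession grows like the power $p-1$ of the trading speed.

Success can be defined strictly or generously. In the strict version the investor starts and ends in cash:
$$\underline V_\varepsilon=\sup_v\mathsf P\big(X>0\text{ on }[0,T],\ f_T=0,\ X_T\ge1\big),\qquad f_0=0.$$
In the generous version the initial holdings are free and it suffices to touch the goal:
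$$\overline V_\varepsilon=\sup_{f_0,\,v}\mathsf P\big(X\text{ reaches }1\text{ before }0\text{ and by time }T\big).$$
Clearly $\underline V_\varepsilon\le\overline V_\varepsilon$.

In both versions ruin is a failure but is not forbidden. For $p>1$, forbidding it would exclude leverage, however small $\varepsilon$ is (see [9]). The policy we construct is ruined with probability $O(\varepsilon)$.

## 3. The maximal probability under small trading costs

The constants in the theorem come from an auxiliary problem with frozen parameters $(t,z)\in[0,T]\times\mathbb R$. Let
$$\Gamma(t,z)=\sqrt{a(t)}\,\mathrm{diag}(\pi(t))\,\sigma(t)+z\,\pi(t)\theta(t)^\top .$$
Let $B$ be an $n$-dimensional Brownian motion. For a bounded progressively measurable control $w$, put $\xi_s=\xi+\int_0^sw_{s'}\,ds'+\Gamma(t,z)B_s$. Define
$$U_\beta(t,z,\xi)=\inf_w\mathsf E\int_0^\infty e^{-\beta s}\Big[\tfrac12\xi_s^\top\Sigma(t)\xi_s+\phi(z)^{p-1}G_t(w_s)\Big]ds,\qquad \Lambda(t,z)=\sup_{\beta>0}\beta U_\beta(t,z,0).\tag{3.1}$$
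Lemma A.1 shows that the supremum equals the limit as $\beta\downarrow0$. So $\Lambda$ is the least long-run average cost of holding a Brownian motion near the origin.

Let $z_0=\Phi^{-1}(x)$ and $\rho_0=\phi(z_0+\sqrt{a_0})/\sqrt{a_0}$. For a function $F(t,z)$ and a standard normal variable $\mathcal N$, write
$$\bar F(t)=\mathsf E\,F\Big(t,\ z_0\sqrt{a(t)/a_0}+\mathcal N\sqrt{1-a(t)/a_0}\Big).$$

**Theorem 3.1.** *Under the assumptions of Section 2, let $V_\varepsilon$ be either $\underline V_\varepsilon$ or $\overline V_\varepsilon$. The following hold as $\varepsilon\downarrow0$.*

*(i) If $1\le p<3/2$, then*
$$V(0,x)-V_\varepsilon\sim\varepsilon^{2/(p+2)}\,\rho_0\int_0^Ta(t)^{-(3p-1)/(p+2)}\,\bar\Lambda(t)\,dt.$$

*(ii) If $p=3/2$, then*
$$V(0,x)-V_\varepsilon\sim\varepsilon^{4/7}\log(1/\varepsilon)\;\frac{4\rho_0\bar\Lambda(T)}{7|\theta(T)|^2}.$$

*(iii) If $p>3/2$, there are constants $0<c<C<\infty$ such that, for all small $\varepsilon$,*
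$$c\,\varepsilon^{2/(3p-1)}\le V(0,x)-V_\varepsilon\le C\,\varepsilon^{2/(3p-1)}.$$

*The constants in (i) and (ii) are finite and positive.*

**Remark 3.1.** Browne's formula is thus the zero-cost limit for every $p$. For quadratic costs the loss has order $\varepsilon^{2/5}$, against $\varepsilon^{1/2}$ for smooth utility. In case (iii) we do not prove that the normalized loss converges. For $p=1$ the theorem also holds with block trades and the usual solvency constraint; see Remark 6.1.

**Remark 3.2. One stock with constant coefficients.** Let $n=1$ and let $\sigma,\theta>0$ be constant. Rescaling space and time in (3.1) gives
$$\Lambda=c_p\,\sigma^{2p/(p+2)}\big(\lambda\phi(z)^{p-1}\big)^{2/(p+2)}|\Gamma|^{4p/(p+2)},\qquad \Gamma=\frac{\theta^2}{\sigma}\big(z+\sigma\sqrt{T-t}\big),$$
where $c_p$ is the value for unit coefficients. For $p=1$ it is classical that reflection at two points $\pm y$ is optimal [12, 20], and $c_1=\min_{y>0}\{y^2/6+1/(2y)\}=(9/32)^{1/3}$. With a fee of $\varepsilon$ per dollar traded, the loss is therefore asymptotic to
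$$\Big(\frac{9\,\theta\,\varepsilon^2}{32\,\sigma^2\sqrt T}\Big)^{1/3}\phi(z_0+\theta\sqrt T)\int_0^1y^{-2/3}\,\mathsf E\big|\sqrt y\,(z_0+\sigma\sqrt T)+\sqrt{1-y}\,\mathcal N\big|^{4/3}dy .$$
For $p=3/2$, the coefficient of $\varepsilon^{4/7}\log(1/\varepsilon)$ is
$$\frac47\,c_{3/2}\Big(\frac{\lambda(T)^4\theta^3}{\sigma^6}\Big)^{1/7}\frac{\phi(z_0+\theta\sqrt T)}{\sqrt T}\int_{\mathbb R}\phi(z)^{9/7}|z|^{12/7}dz .$$

## 4. The digital option and the three regimes

This section is informal and explains the exponents. It also introduces the notation
$$m=\frac{3p-1}2,\qquad\gamma=\frac m{p+2},\qquad a_\varepsilon=\varepsilon^{1/m},\qquad L=\log(1/\varepsilon).$$

Suppose the digital option is still near the money when $a=a(t)$ is small. Its hedge has size $a^{-1/2}$ and turns over in a time of order $a$. Trading at this pace costs about $\varepsilon a^{1-3p/2}$, while the remaining advantage $V(t,X)-X$ is about $\sqrt a$. The ratio is $(a_\varepsilon/a)^m$, so close tracking makes sense only while $a\gg a_\varepsilon$.

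In that range, the best relative tracking error is $\delta=(a_\varepsilon/a)^\gamma$, and probability is lost at a rate of order $\delta^2$. The total loss should therefore be comparable to $\int_{a_\varepsilon}^{a_0}(a_\varepsilon/a)^{2\gamma}da$, which has the order of
$$e_\varepsilon:=\begin{cases}\varepsilon^{2/(p+2)},&p<3/2,\\ \varepsilon^{4/7}L,&p=3/2,\\ \varepsilon^{2/(3p-1)},&p>3/2.\end{cases}$$
The transition occurs because $2\gamma=1$ exactly when $p=3/2$.

## 5. A nearly optimal policy

While $0<X<1$ and $t<T$, put
$$z=\Phi^{-1}(X),\qquad h=\phi(z)/\sqrt a,\qquad g=f/h,\qquad\langle z\rangle=\sqrt{1+z^2}.$$
Browne's policy is $g=\pi$. Given deterministic functions $\delta(t)>0$ and $\chi(t)$, we describe holdings and trades by new variables $\xi$ and $w$:
$$g=\chi\pi+\delta\xi,\qquad v=h\Big(\frac w{a\delta}+\dot\chi\pi\Big).\tag{5.1}$$

For $M>0$ let $D=1-|\xi|^2/M^2$. A *confining feedback* of radius $M$ is a smooth function $w(t,z,\xi)$, defined for $|\xi|<M$, which for some $\kappa\ge1$ agrees with
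$$w^\circ=-\kappa\langle z\rangle^2\xi/D$$
whenever $|\xi|\ge M/2$ or $|z|$ is large. The simplest example is $w^\circ$ itself.

Set $\nu=1/(9p^2)$ and $K=24p$, and fix a small $\delta_0\in(0,1)$. For small $\varepsilon$, define $t_0<t_1<t_2<t_3<T$ by
$$t_0=\varepsilon^{1/p},\qquad a(t_1)=a_1:=a_\varepsilon\delta_0^{-1/\gamma},\qquad a(t_2)=a_1/2,\qquad a(t_3)=\varepsilon^\nu a_\varepsilon .$$
Let $\delta=\min\{(a_\varepsilon/a)^\gamma,\delta_0\}$. Let $\chi$ be piecewise linear, with values $0,1,1,K,K$ at the times $0,t_0,t_1,t_2,t_3$. The policy has three parts.

1. Set aside $\varepsilon$ in cash. Let $X$ denote the remaining wealth, so that $X_0=x-\varepsilon$, $f_0=0$ and $\xi_0=0$.
2. Trade according to (5.1), with a confining feedback, until the first time $\tau$ at which $t=t_3$, $|z|=L$ or $D=\varepsilon^\nu$.
3. Close all positions over $[\tau,T]$ at a constant number of shares per unit time.

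Before $\tau$ the state stays in a compact set on which the coefficients are Lipschitz in the state, so the policy is well defined. It builds up Browne's position and tracks it. Shortly before the deadline it raises the stakes by the factor $K$ in order to settle the bet early.

**Proposition 5.1.** *There is an $M_*$, depending only on the market and on $p$, with the following property. For any confining feedback of radius $M\ge M_*$ and any sufficiently small fixed $\delta_0$, the policy is ruined with probability $O(\varepsilon)$ and succeeds in the strict sense with probability at least $V(0,x)-O(e_\varepsilon)$. If $p\le3/2$, the feedback can be chosen so that the upper limit of the loss divided by $e_\varepsilon$ is arbitrarily close to the constant in Theorem 3.1.*

## 6. Proof of Theorem 3.1

We first derive an exact formula for the loss. We then bound the loss from below for every policy, and finally prove Proposition 5.1. The positive constants $c$ and $C$ never depend on $\varepsilon$. We use repeatedly that $|\theta|$ is bounded above and away from zero, so that $dt$ and $-da$ are comparable. The symbol $\nabla$ refers to the variable $\xi$.

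### 6.1. The loss as a tracking cost

For any policy, while $0<X<1$, set
$$\zeta=z+\sqrt a,\qquad\rho=\frac{\phi(\zeta)}{\sqrt a},\qquad u=\sigma^\top g,\qquad k=\frac{\varepsilon G_t(v)}h,\qquad\ell=\tfrac12|u-\theta|^2+k.$$
From (2.1), $hV_x=\rho$, $h^2V_{xx}=-\rho$ and $V_t=-\frac12\rho|\theta|^2$. Itô's formula therefore gives
$$dV(t,X)=\rho\,(u^\top dW-\ell\,dt),\qquad d\zeta=\frac{u^\top dW-\ell\,dt}{\sqrt a}+\frac{\zeta|u|^2}{2a}\,dt.\tag{6.1}$$
Consequently, for a smooth function $Q$, the drift of $\rho Q(\zeta)$ is
$$\frac\rho a\Big[\tfrac12|u|^2(Q''-\zeta Q')+\tfrac12(|\theta|^2-|u|^2)Q+\sqrt a\,\ell\,(\zeta Q-Q')\Big].\tag{6.2}$$

The function $\phi\circ\Phi^{-1}$ has first derivative $-z$ and second derivative $-1/\phi(z)$. Applying Itô's formula to $g=f/h$ gives
$$dg=\frac vh\,dt+\frac{\hat\Gamma}{\sqrt a}\,dW+\frac Aa\,dt,\qquad\hat\Gamma=\sqrt a\,\mathrm{diag}(g)\sigma+z\,gu^\top,$$
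where
$$A_i=g_i\Big[a\sigma_i\theta+\sqrt a\,z\,(u^\top\theta+\sigma_iu-k)+\tfrac12(|u|^2-|\theta|^2)+z^2|u|^2\Big].$$

Suppose that $\delta\le1$, that $|a\dot\delta|\le C\delta$, and that $\chi$ and $g$ are bounded. Then $|\hat\Gamma|\le C\langle z\rangle$, and (5.1) gives
$$d\xi=\frac{w+O\big(\delta\langle z\rangle^2(1+\sqrt a\,k)\big)}{a\delta^2}\,dt+\frac{\hat\Gamma}{\sqrt a\,\delta}\,dW.\tag{6.3}$$

**Lemma 6.1.** *Under these conditions, let $H(t,z,\xi)$ be smooth and let $\omega(t)>0$ satisfy $|a\dot\omega|\le C\omega$. The drift of $\omega a\delta^2\rho H$ is*
$$\omega\rho\Big[w\cdot\nabla H+\tfrac12\mathrm{tr}(\hat\Gamma\hat\Gamma^\top\nabla^2H)+O\big(\delta\langle z\rangle^2(1+\sqrt a\,k)\,|H|_2\big)\Big].$$
*Here $|H|_2$ is the sum of the absolute values of $H$ and its derivatives of order at most two, at the current point.*

*Proof.* The two main terms come from (6.3). By (6.1) and (6.2), both $dz$ and $d\rho/\rho$ have drift $O(\langle z\rangle(1+\sqrt a\,k)/a)$ and volatility $O(\langle z\rangle/\sqrt a)$. Their covariations with $\xi$ therefore contribute $O(\delta\langle z\rangle^2|H|_2)$ inside the bracket. All remaining terms, including the time derivatives, carry a factor $\delta^2$. ∎

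Define
$$\mathcal HH(t,z,\xi,w)=\tfrac12\xi^\top\Sigma\xi+\phi(z)^{p-1}G_t(w)+w\cdot\nabla H+\tfrac12\mathrm{tr}(\Gamma\Gamma^\top\nabla^2H).$$
On any time interval where $\chi\equiv1$ and $\delta=(a_\varepsilon/a)^\gamma$, we have $\delta^{p+2}=\varepsilon a^{-m}$. For bounded $g$ it follows that
$$\hat\Gamma=\Gamma+O(\delta|\xi|\langle z\rangle),$$
and, for all $g$,
$$\ell=\delta^2\big[\tfrac12\xi^\top\Sigma\xi+\phi(z)^{p-1}G_t(w)\big].\tag{6.4}$$

The next lemma says that a policy with a small loss has nearly the frictionless distribution of wealth, even close to the deadline. Let $\tilde{\mathsf E}$ denote risk-neutral expectation.

**Lemma 6.2.** *Let $t<T$. Let $X_t\in[0,1]$ be $\mathcal F_t$-measurable with $\tilde{\mathsf E}X_t\le x$, and put $\Delta_t=V(0,x)-\mathsf EV(t,X_t)$. If $F(t,z)$ is smooth with compact support in $z$, then*
$$\big|\mathsf E[\rho_tF(t,z_t)]-\rho_0\bar F(t)\big|\le C_F\big(\sqrt{\Delta_t/a}+\Delta_t/a\big).$$
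*Here $\rho_tF(t,z_t)$ is read as $0$ when $X_t\in\{0,1\}$.*

*Proof.* Browne's optimal wealth [3, Corollary 3.2] is $X_t^*=\Phi(\zeta^*_t-\sqrt a)$, where
$$\sqrt a\,\zeta_t^*=\sqrt{a_0}\,(z_0+\sqrt{a_0})+\int_0^t\theta^\top dW.$$
Multiplying two normal densities shows that $\mathsf E[\rho^*_tF(t,z^*_t)]=\rho_0\bar F(t)$. The same representation shows that $V_x(t,X_t^*)$ is $V_x(0,x)$ times the risk-neutral density on $\mathcal F_t$. Moreover $\tilde{\mathsf E}X^*_t=x$ and $\mathsf EV(t,X^*_t)=V(0,x)$.

We also have
$$-V_{xx}=\sqrt{2\pi a}\,\exp\{\tfrac12(z-\sqrt a)^2-a\}\ge c\sqrt a,$$
where $\pi$ here is the numerical constant. Expanding $V(t,\cdot)$ about $X_t^*$ and taking expectations gives $c\sqrt a\,\mathsf E(X_t-X_t^*)^2\le\Delta_t$.

As a function of wealth, $J=\sqrt a\,\rho F$ is Lipschitz and supported in a compact subset of $(0,1)$, uniformly in $t$. For a slightly larger compact interval $I\subset(0,1)$,
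$$|J(X_t)-J(X_t^*)|\le C|X_t-X^*_t|\,1_{\{X_t^*\in I\}}+C|X_t-X_t^*|^2.$$
Since $\mathsf P(X_t^*\in I)\le C\sqrt a$, the Cauchy–Schwarz inequality completes the proof. ∎

### 6.2. No policy does better

Take any policy and any $f_0$, and stop $X$ when it leaves $(0,1)$. Let $\Delta$ be $V(0,x)$ minus the probability of success in the generous sense. By (6.1), $V(t,X_t)$ is a bounded supermartingale, and it tends to $X_T$ as $t\uparrow T$. Localization gives, for $t<T$,
$$\mathsf E\int_0^t\rho\ell\,ds=\Delta_t\le\Delta,$$
where the integrand is zero after $X$ stops. Also $\tilde{\mathsf E}X_t\le x$.

By Lemma A.1, there are smooth functions $H(t,z,\xi)$ and $F(t,z)\ge0$ of compact support such that $\mathcal HH\ge F$ everywhere. We may take $F$ to be at least $\Lambda-\eta$ on any given compact set, for any given $\eta>0$. Let $F_1(z)\ge0$ be a smooth cutoff equal to $1$ on the support of $H$.

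Take $\chi\equiv1$ and $\delta=(a_\varepsilon/a)^\gamma$. Choose $\bar a\in[a_\varepsilon,a_0/2]$, let $a(\bar t)=\bar a$, and put $\bar\delta=\delta(\bar t)\le 1$. Let $Y=a\delta^4\rho H$. Since $g$ is bounded on the support of $H$, Lemma 6.1 and (6.4) give, on $[0,\bar t]$,
$$\text{drift of }Y+(1+C\bar\delta^3)\rho\ell\ \ge\ \rho\delta^2F-C\rho\delta^3F_1.\tag{6.5}$$
The martingale part of $Y$ has a bounded integrand on this interval.

Suppose that $\Delta\le\bar a$. Lemma 6.2 then gives $\mathsf E[\rho F_1]\le C$ on $[0,\bar t]$. Therefore
$$|Y_0|+\mathsf E|Y_{\bar t}|\le C\big(\delta(0)^4+\bar a\bar\delta^4\big)\le C\bar\delta^2\int_0^{\bar t}\delta^2dt.$$
Integrating (6.5) and applying Lemma 6.2 to $F$, we obtain
$$(1+C\bar\delta)\Delta\ \ge\ \int_0^{\bar t}\Big(\frac{a_\varepsilon}a\Big)^{2\gamma}\Big[\rho_0\bar F(t)-C\bar\delta-C\sqrt{\Delta/\bar a}\Big]dt.\tag{6.6}$$
The constant $C$ depends on $H$ and $F$, but not on the policy or on $\bar a$.

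In proving a lower bound we may assume that $\Delta=O(e_\varepsilon)$.

*Case $p<3/2$.* Keep $\bar a$ fixed. Both error terms in (6.6) vanish as $\varepsilon\downarrow0$, and $a_\varepsilon^{2\gamma}=e_\varepsilon$. Then let $\bar a\downarrow0$ and let $F$ approach $\Lambda$. This gives the lower bound on the loss in (i).

*Case $p=3/2$.* Take $\bar a=a_\varepsilon L^2$. The error terms again vanish. Since $\bar F$ is continuous and $\log(1/\bar a)\sim\frac47L$,
$$\int_0^{\bar t}\frac{\bar F(t)}{a(t)}\,dt=\Big(\frac{4\bar F(T)}{7|\theta(T)|^2}+o(1)\Big)L.$$
Letting $F$ approach $\Lambda$ gives the lower bound in (ii).

*Case $p>3/2$.* Choose $F$ with $\bar F(T)>0$, and suppose that $\Delta\le a_\varepsilon$. Take $\bar a$ to be a large fixed multiple of $a_\varepsilon$. The bracket in (6.6) is then at least some $c>0$ for $t$ in a fixed neighbourhood of $T$. The other times contribute $O(a_\varepsilon^{2\gamma})=o(a_\varepsilon)$. Hence $\Delta\ge ca_\varepsilon$, which is the lower bound in (iii).

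### 6.3. Verification of the policy

We now prove the first assertion of Proposition 5.1. All pathwise estimates refer to times before $\tau$.

We require $M\delta_0\le c_*$, where $c_*\le1$ depends only on the market and is so small that $|\sigma^\top\delta\xi|\le|\theta|/2$. Then $g$ is bounded by a constant depending only on the market and $p$. Also $|u|\ge|\theta|/2$ after $t_0$, and $|u|\ge K|\theta|/2$ after $t_2$. One further smallness condition on $\delta_0$ is imposed in Step 3.

*Step 1: the cost rate.* We have $|w|\le C\langle z\rangle^2/D$ and $\phi(z)\langle z\rangle^2\le1$. Hence $\phi(z)^{p-1}|w|^p\le C\langle z\rangle^2D^{-p}$. Moreover $\varepsilon\dot\chi^p=1$ before $t_0$, and $|a\dot\chi|\le C$ after $t_1$. It follows that
$$\ell\le\begin{cases}C\delta^2\langle z\rangle^2D^{-p}+C_11_{\{t\le t_0\}},&t\le t_1,\\ C(a_\varepsilon/a)^m\langle z\rangle^2D^{-p},&t\ge t_1,\end{cases}\tag{6.7}$$
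where $C_1$ does not depend on the feedback or on $\delta_0$.

Since $2\gamma>1/2$, we have $\sqrt a\,\delta^2\le\sqrt{a_\varepsilon}$ before $t_1$. Thus, apart from the indicator, $\sqrt a\,\ell$ is at most $C\sqrt{a_\varepsilon}\,L^2\varepsilon^{-\nu(m+p)}$. Our choice of $\nu$ gives $\nu(m+p)<1/(2m)$. So for some $c_1>0$ and all small $\varepsilon$,
$$\sqrt a\,\ell\le\varepsilon^{c_1}+C_1\sqrt{a_0}\,1_{\{t\le t_0\}}.\tag{6.8}$$

*Step 2: moments.* We claim that, for small $\varepsilon$,
$$\mathsf E[\rho_t\langle z_t\rangle^4;\,t<\tau]\le C_2\min\{1,a/a_1\}^m,\tag{6.9}$$
with $C_2$ independent of the feedback and of $\delta_0$.

For $Q=1$ and for $Q=1+\zeta^4$ we have $|\zeta Q-Q'|\le CLQ$. By (6.8), the last two terms in the bracket of (6.2) then sum to at most $\vartheta(t)Q$, where
$$\vartheta=\begin{cases}\varepsilon^{c_1/2}+CL1_{\{t\le t_0\}}+CM\delta&\text{on }[0,t_1],\\ C&\text{on }(t_1,t_2],\\ -m|\theta|^2&\text{on }(t_2,t_3].\end{cases}$$
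The last line uses $K^2/8-\frac12>m+1$. Put $\Theta(t)=\exp\int_0^t(\vartheta/a)\,ds$. Since $\int_0^{t_1}(M\delta/a)\,dt\le CM\delta_0\le C$, we have $\Theta\le C\min\{1,a/a_1\}^m$.

Taking $Q=1$ shows that $\mathsf E[\rho_t;t<\tau]\le C\Theta(t)$. For $Q=1+\zeta^4$ we have $Q''-\zeta Q'\le13-Q$. Therefore $y(t)=\mathsf E[\rho_tQ(\zeta_t);t<\tau]/\Theta(t)$ is bounded on $[0,t_0]$ and satisfies
$$y(t)-y(s)\le\int_s^t\frac{C-cy}a\,ds',\qquad t_0\le s\le t.$$
Hence $y$ is bounded, and (6.9) follows.

*Step 3: confinement.* Let $j=2/\nu$ and $\Psi=(M^2/j)D^{-j}$. Then $\nabla\Psi=2\xi D^{-j-1}$, and the operator norm of $\nabla^2\Psi$ is at most $(4j+6)D^{-j-2}$. Therefore
$$w^\circ\cdot\nabla\Psi+\tfrac12\mathrm{tr}(\hat\Gamma\hat\Gamma^\top\nabla^2\Psi)\le\langle z\rangle^2D^{-j-2}\big(C_3-2\kappa|\xi|^2\big),\tag{6.10}$$
where $C_3$ depends only on the market and $p$. Put $M_*^2=2(C_3+2)$. By considering $|\xi|\ge M/2$ and $|\xi|\le M/2$ separately, we see that any confining feedback with $M\ge M_*$ satisfies
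$$w\cdot\nabla\Psi+\tfrac12\mathrm{tr}(\hat\Gamma\hat\Gamma^\top\nabla^2\Psi)\le\langle z\rangle^2\big(C-2D^{-j-2}\big).\tag{6.11}$$

Apply Lemma 6.1 with $H=\Psi$ and $\omega=(a_\varepsilon/a)^s$, where $0\le s\le m$. By (6.8), the error term is at most $C\delta_0\langle z\rangle^2D^{-j-2}$, with $C$ independent of $\delta_0$. The same holds for the error that (6.3) produces in $a\delta^2$ times the drift of $\Psi$. Fix $\delta_0$ so small that both errors are at most $\langle z\rangle^2D^{-j-2}$. Integrating, and using $\Psi\ge0$ and (6.9), we get
$$\mathsf E\int_0^{t\wedge\tau}\Big(\frac{a_\varepsilon}a\Big)^s\rho\langle z\rangle^2D^{-j-2}dt'\le Ca_\varepsilon^s\delta(0)^2+C\int_0^t\Big(\frac{a_\varepsilon}a\Big)^s\min\Big\{1,\frac a{a_\varepsilon}\Big\}^mdt'.\tag{6.12}$$
For $t=t_3$, the right side is $O(a_\varepsilon^s)$ if $s<1$, $O(a_\varepsilon L)$ if $s=1$, and $O(a_\varepsilon)$ if $1<s\le m$.

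Use (6.7), with $s=2\gamma$ before $t_1$ and $s=m$ afterwards. Since $t_0=o(e_\varepsilon)$, we find
$$\mathsf E\int_0^\tau\rho\ell\,dt=O(e_\varepsilon).\tag{6.13}$$
If $p\le3/2$, the times after $t_1$ contribute only $o(e_\varepsilon)$.

*Step 4: the bet is settled.* By (6.3), (6.11) and the choice of $\delta_0$, the drift of $\Psi(\xi)$ is at most $CL^2/(a\delta^2)$. Hence
$$\mathsf E\Psi(\xi_\tau)\le CL^3\delta(0)^{-2}\le C/\varepsilon.$$
On $\{D_\tau=\varepsilon^\nu\}$ we have $\Psi\ge c\varepsilon^{-2}$. This event therefore has probability $O(\varepsilon)$.

Next let $Q(\zeta)=\langle\zeta\rangle^{-1}$. It satisfies $Q''+\zeta Q'\le-Q/4$ and $|Q'|\le Q$. By (6.1) and (6.8), the drift of $Q(\zeta)$ after $t_2$ is at most
$$\frac Qa\Big(-\frac{K^2}{32}|\theta|^2+\varepsilon^{c_1}\Big).$$
Since $K^2/32=2/\nu$, it follows that
$$\mathsf E[Q(\zeta_{t_3});\tau=t_3]\le C\big(a(t_3)/a(t_2)\big)^{2/\nu}\le C\varepsilon^2.$$
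As $Q\ge c/L$ up to time $\tau$, we get $\mathsf P(\tau=t_3)=O(\varepsilon)$. Thus $|z_\tau|=L$ outside an event of probability $O(\varepsilon)$.

*Step 5: liquidation.* On $\{|z_\tau|=L\}$, both $\min\{X_\tau,1-X_\tau\}$ and $|f_\tau|$ are smaller than every power of $\varepsilon$, while $T-\tau\ge c\varepsilon^{\nu+1/m}$. Write $\tilde S$ for the discounted prices. During liquidation,
$$f_i(t)=f_i(\tau)\frac{\tilde S_i(t)}{\tilde S_i(\tau)}\frac{T-t}{T-\tau},\qquad v_i(t)=-\frac{f_i(\tau)}{T-\tau}\frac{\tilde S_i(t)}{\tilde S_i(\tau)}.$$
So on this event the conditional expectation of $\sup_{t\ge\tau}|X_t-X_\tau|$, costs included, is also smaller than every power of $\varepsilon$.

Outside an event of probability $O(\varepsilon)$, the total wealth $X+\varepsilon$ therefore stays positive, and it ends above $1$ if $z_\tau=L$. On $\{z_\tau=-L\}$ we have $V(\tau,X_\tau)=O(\varepsilon)$. By (6.1),
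$$\mathsf P(z_\tau=L)\ge\mathsf EV(\tau,X_\tau)-O(\varepsilon)=V(0,x)-\mathsf E\int_0^\tau\rho\ell\,dt-O(\varepsilon).\tag{6.14}$$
The same lower bound holds for the probability of strict success. Together with (6.13), this proves the first assertion of Proposition 5.1 and completes the proof of (iii).

### 6.4. Attaining the constant

Let $p\le3/2$ and let $\eta>0$ be small. In this subsection $C$ is independent of $\eta$, while $C_\eta$ may depend on it. Lemma A.2 provides a confining feedback and a function $H\ge0$ with $|H|_2\le C_\eta D^{-j-2}$ such that
$$\mathcal HH\big(t,z,\xi,w(t,z,\xi)\big)\le\Lambda(t,z)+C\eta\big(\langle z\rangle^3+|\xi|^2\big).$$

Put $Y=a\delta^4\rho H$. By Lemma 6.1, (6.4) and the bound $\delta^2|\xi|^2\le C\ell$, we have on $[t_0,t_1]$
$$\text{drift of }Y+(1-C\eta)\rho\ell\le\rho\delta^2\big(\Lambda+C\eta\langle z\rangle^3\big)+C_\eta\,\rho\delta^3\langle z\rangle^2D^{-j-2}.$$
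The last term has expected integral $o(e_\varepsilon)$, by (6.12) with $s=3\gamma\in[1,m]$.

On $[0,t_0]$, the left side is at most $C\rho+C_\eta\rho\delta^2\langle z\rangle^2D^{-j-2}$. By (6.9) and (6.12) with $t=t_0$, this too has expected integral $o(e_\varepsilon)$. Furthermore $Y\ge0$ and $Y_0=o(e_\varepsilon)$, and the times after $t_1$ are negligible by Step 3. Using (6.9), we obtain
$$(1-C\eta)\,\mathsf E\int_0^\tau\rho\ell\,dt\le\int_0^{t_1}\delta^2\,\mathsf E[\rho\Lambda;t<\tau]\,dt+C\eta e_\varepsilon+o(e_\varepsilon).\tag{6.15}$$

Since $\Lambda$ is continuous and at most $C\langle z\rangle^2$, there is a smooth $F$ of compact support with $0\le F\le\Lambda+\eta$ and $\Lambda\le F+\eta\langle z\rangle^4$. Apply Lemma 6.2 to $X_{t\wedge\tau}$. The process $V(t,X_{t\wedge\tau})$ is a supermartingale with terminal value $X_\tau$. By (6.13) and (6.14), it follows that $\Delta_t=O(e_\varepsilon)$ uniformly in $t$. Hence, uniformly over the times with $a(t)\ge e_\varepsilon L$,
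$$\mathsf E[\rho\Lambda;t<\tau]\le\rho_0\bar\Lambda(t)+C\eta+o(1).$$

At the remaining times in $[0,t_1]$ this expectation is bounded, by (6.9). The integral of $\delta^2$ over those times is $o(e_\varepsilon)$; for $p=3/2$ it is $O(a_\varepsilon\log L)$. Finally, $e_\varepsilon^{-1}\rho_0\int_0^{t_1}\delta^2\bar\Lambda\,dt$ converges to the constant in (i) or (ii), as in Section 6.2.

Insert these facts in (6.15) and (6.14), and let $\eta\downarrow0$. This proves Proposition 5.1. The constants are finite and positive by Lemma A.1, because $\Gamma(t,\cdot)$ vanishes for at most one $z$. Theorem 3.1 follows. ∎

**Remark 6.1. Block trades.** For $p=1$ one usually allows all trades of finite variation. One then requires the liquidation value $X-\varepsilon G_t(f)$ to stay nonnegative and to end at or above $1$. Part (i) holds for this problem as well.

Indeed, (6.5) bounds the drift of $Y-(1+C\bar\delta^3)V(t,X)$ from below, uniformly in $v$. The part of this drift that involves $v$ is positively homogeneous of degree one, so it is nonnegative. No trade, including a block trade, can therefore decrease this function, and (6.6) follows as before.

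For the other bound, close all positions at once at time $\tau$. Up to that time,
$$\varepsilon G_t(f)\le C\varepsilon\phi(z)/\sqrt{a(t_3)}\le C\varepsilon^{4/9}L\,X,$$
so the investor remains solvent.

## Appendix. The ergodic problem

For $\alpha\in[0,1]$ and $N\ge1$, let $U_\beta^{\alpha,N}$ be defined as in (3.1), with the extra running cost $\alpha|w|^2$ and the constraint $|w|\le N$. It is jointly continuous in $(t,z,\xi)$, and convex and even in $\xi$. Subtracting $\xi^\top\Sigma\xi/(2\beta)$ leaves an infimum of affine functions of $\xi$. Hence it is $C^{1,1}$ in $\xi$, with
$$0\le\nabla^2U_\beta^{\alpha,N}\le\Sigma/\beta,$$
and its gradient is jointly continuous.

The value function of a discounted problem with compact control set is a viscosity solution of its Bellman equation [7]. It therefore satisfies that equation at every point of twice differentiability. Thus, for almost every $\xi$,
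$$\beta U_\beta^{\alpha,N}=\min_{|w|\le N}\big\{\mathcal HU^{\alpha,N}_\beta+\alpha|w|^2\big\}.\tag{A.1}$$

As $N\uparrow\infty$ these functions decrease to a limit $U^\alpha_\beta$, which in turn decreases to $U_\beta$ as $\alpha\downarrow0$. Approximating the Ornstein–Uhlenbeck control $w_s=-\xi_s$ by its truncations gives
$$\beta U^\alpha_\beta(t,z,0)\le C\langle z\rangle^{\max\{p,2\}},\tag{A.2}$$
uniformly in $\alpha$, $\beta$ and $t$.

**Lemma A.1.** *The function $\Lambda$ is continuous, has polynomial growth, is positive where $\Gamma\ne0$, and equals $\lim_{\beta\downarrow0}\beta U_\beta(t,z,0)$. Given $R,\eta>0$, there are smooth compactly supported functions $H(t,z,\xi)$ and $F(t,z)\ge0$ such that $\mathcal HH\ge F$ for all $(t,z,\xi,w)$, and $F\ge\Lambda-\eta$ for $|z|\le R$.*

*Proof.* The growth bound is (A.2). As a function of the matrix $\Gamma$, the value $\Lambda$ is finite and convex, hence continuous. It is also monotone and positively homogeneous in the running cost. These facts give continuity in $(t,z)$. If $U_\beta(t,z,0)=0$, then along a minimizing sequence both $\mathsf E\int_0^1|w_s|ds$ and $\mathsf E\int_0^1|\xi_s|ds$ tend to zero. This forces $\Gamma=0$.

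Fix $(t,z)$ and $0<c<c'<\Lambda(t,z)$, and choose $\beta$ with $\beta U_\beta(t,z,0)>c'$. The function $U_\beta$ is smallest at $\xi=0$. Letting $N\to\infty$ in (A.1) with $\alpha=0$ shows that, for each $w$, we have $\mathcal HU_\beta\ge\beta U_\beta(t,z,0)$ in the sense of distributions. A sufficiently fine mollification $\tilde U\ge0$ therefore satisfies $\mathcal H\tilde U\ge c'$ for all $\xi$ and $w$.

Since $\tilde U$ is nonnegative with bounded Hessian, $|\nabla\tilde U|^2\le C\tilde U$. Also $\tilde U\to\infty$ as $|\xi|\to\infty$. Indeed, on each path either $\int_0^1|w_s|ds\ge|\xi|/2$, or $|\xi_s|\ge|\xi|/2-|\Gamma B_s|$ throughout $[0,1]$.

Choose $s_0$ so that $\frac12\xi^\top\Sigma\xi\ge c'$ wherever $\tilde U\ge s_0$. For any $\eta'>0$ there is a smooth $\psi$ on $[0,\infty)$ that vanishes for large arguments and satisfies
$$0\le\psi'\le1,\qquad\psi'=1\text{ on }[0,s_0],\qquad|\psi''(s)|\le\eta'/s.$$
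Such a function exists because $\int^\infty ds/s$ diverges. Then $H_0=\psi(\tilde U)$ has compact support, and
$$\mathcal HH_0=\psi'\,\mathcal H\tilde U+(1-\psi')\big[\tfrac12\xi^\top\Sigma\xi+\phi(z)^{p-1}G_t(w)\big]+\tfrac12\psi''|\Gamma^\top\nabla\tilde U|^2\ge c'-C\eta'>c$$
when $\eta'$ is small. Itô's formula now gives $\beta U_\beta(t,z,0)\ge c-2\beta\sup|H_0|$ for every $\beta$. This proves the statement about the limit.

For any $\eta''>0$, the running cost at all sufficiently close parameters is at least $1-\eta''$ times that at $(t,z)$. So for small $\eta''$, the inequality $\mathcal H((1-\eta'')H_0)\ge c$ holds on a neighbourhood of $(t,z)$. Where $\Lambda(t,z)=0$, use $H_0=0$ and $c=0$.

Cover $[0,T]\times[-R,R]$ by finitely many such neighbourhoods, each with $c\ge\Lambda-\eta$ throughout. Combine the functions and the constants by a partition of unity in $(t,z)$. The inequality is preserved, because $\mathcal H$ is affine in $H$, involves no derivatives in $(t,z)$, and satisfies $\mathcal H0\ge0$. ∎

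**Lemma A.2.** *Let $p\le3/2$ and $0<\eta<1$. There are a confining feedback $w$ of radius $M\ge M_*$ and a smooth function $H\ge0$ on $\{|\xi|<M\}$, with $|H|_2\le C_\eta D^{-j-2}$, such that*
$$\mathcal HH\big(t,z,\xi,w(t,z,\xi)\big)\le\Lambda(t,z)+C\eta\big(\langle z\rangle^3+|\xi|^2\big).$$
*The constant $C$ does not depend on $\eta$.*

*Proof.* We choose $\beta,\alpha,\kappa,M,R,N$ in that order.

*Choice of $\beta$ and $\alpha$.* Starting from $\xi$, add $-\xi1_{[0,1]}$ to a control designed for the starting point $0$. Since $p\le2$,
$$U^\alpha_\beta(t,z,\xi)\le(1+\eta)U^\alpha_\beta(t,z,0)+C_\eta(1+|\xi|^2),$$
with $C_\eta$ independent of $\alpha,\beta,t,z$. Put $\beta=\eta/C_\eta$.

Choose $\alpha\in(0,\eta]$ so that $\beta U^\alpha_\beta(t,z,0)<\Lambda+\eta\langle z\rangle^3$ everywhere. For large $|z|$ this follows from (A.2). On the remaining compact set it holds for small $\alpha$, because these functions are upper semicontinuous and decrease to a limit that is at most the continuous function $\Lambda$. Hence, for some $C_4>1$ independent of $\eta$,
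$$\beta U^\alpha_\beta<\Lambda_\eta:=\Lambda+C_4\eta\big(\langle z\rangle^3+|\xi|^2\big).\tag{A.3}$$

*The outer region.* Let $H=H_1+\alpha\Psi$, where $H_1$ is any smooth function that is convex and even in $\xi$ and has Hessian of norm at most $\max_t|\Sigma(t)|/\beta$. Then $w^\circ\cdot\nabla H_1\le0$. By the calculation behind (6.10), and since $\phi(z)\langle z\rangle^2\le1$,
$$\mathcal HH(t,z,\xi,w^\circ)\le\langle z\rangle^2D^{-j-2}\big[C|\xi|^2+C\kappa^p|\xi|^p+C/\beta+C-2\alpha\kappa|\xi|^2\big].$$
Fix $\kappa=\max\{1,C/\alpha\}$. Since $p<2$, the bracket is at most $C_5-\frac12\alpha\kappa|\xi|^2$, where $C_5$ does not depend on $M$ or $H_1$.

Fix $M\ge M_*$ with $\alpha\kappa M^2\ge8C_5$. Then $\mathcal HH(t,z,\xi,w^\circ)$ is nonpositive for $|\xi|\ge M/2$, and is at most $C_6\langle z\rangle^2$ elsewhere, with $C_6=(4/3)^{j+2}C_5$. With $R=C_6/\eta$, we conclude that
$$\mathcal HH(t,z,\xi,w^\circ)<\Lambda_\eta\qquad\text{if }|\xi|\ge M/2\text{ or }|z|\ge R.\tag{A.4}$$

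*The inner region.* By (A.3) and compactness, we can fix $N$ so that $\beta U_\beta^{\alpha,N}<\Lambda_\eta$ on the set $\mathcal K=\{|z|\le R,\ |\xi|\le M/2\}$.

Mollify $U_\beta^{\alpha,N}$ in $\xi$ with an even kernel. By (A.1), the term $\mathrm{tr}(\Gamma\Gamma^\top\nabla^2U_\beta^{\alpha,N})$ agrees almost everywhere with a jointly continuous function. The right side of (A.1), evaluated at the mollified function, therefore converges to $\beta U_\beta^{\alpha,N}$ uniformly on $\mathcal K$.

Fix a fine mollification in $\xi$. Then mollify finely in $(t,z)$, extending constantly in $t$ beyond $[0,T]$. Finally, multiply by a cutoff in $z$ with values in $[0,1]$ that equals $1$ on $[-R,R]$. These operations preserve nonnegativity, convexity, evenness and the Hessian bound. They give an $H_1$ with
$$\min_{|w|\le N}\big\{\mathcal HH_1+\alpha|w|^2\big\}<\Lambda_\eta\qquad\text{on }\mathcal K.$$

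On $\mathcal K$ we have $D\ge3/4$, and so
$$\alpha\,w\cdot\nabla\Psi+\tfrac\alpha2\mathrm{tr}(\Gamma\Gamma^\top\nabla^2\Psi)\le\alpha|w|^2+C\eta\big(|\xi|^2+\langle z\rangle^2\big).$$
After enlarging $C_4$, each point of $\mathcal K$ therefore has a neighbourhood on which some constant $w$ gives $\mathcal HH<\Lambda_\eta$.

*Patching.* By (A.4), the set on which $w^\circ$ fails to give $\mathcal HH<\Lambda_\eta$ is a compact subset of $\{|z|<R,\ |\xi|<M/2\}$. Cover it by finitely many of the neighbourhoods just found, taken inside that open set. Combine the corresponding constants with $w^\circ$ by a smooth partition of unity. The result is a confining feedback, and it satisfies the required inequality because $\mathcal HH$ is convex in $w$. ∎
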